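# The Budget–Horizon Trade-off of Index Policies for Adversarial Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), at most $B$ arms may be activated in each of the $H$ epochs of an episode. The usual way to meet this constraint is an index policy. Xiong and Li (2024) state that a learner playing index policies has $\tilde O(H\sqrt T)$ regret over $T$ episodes with adversarial rewards. We show that no such learner has sublinear regret in general, even when it knows the model, and we determine what is achievable instead.

In the worst case, the best index policy earns a fraction $\alpha^*=\Theta(H^{-1/(B+1)})$ of the optimal reward. Moreover, as $H\to\infty$ and uniformly in $B$,
$$(B+1)(\alpha^*-1-\ln\alpha^*)=(1+o(1))\ln H .$$
Index policies are therefore near-optimal on all instances exactly when $B\gg\ln H$. We also give a mirror descent algorithm that matches both estimates, up to an additive $\tilde O(\sqrt T)$ term, under adversarial rewards, unknown transitions and bandit feedback.

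## 1 Introduction

An RMAB (Whittle, 1988) consists of $N$ Markov decision processes, called arms, that share an activation budget. Most practical methods let each arm compute a number from its own state and then activate the arms with the largest numbers. The algorithm UCMD-ARMAB of Xiong and Li (2024) brings this design to adversarial rewards. It runs online mirror descent (OMD) on a relaxed problem and converts each iterate into an index policy. Their Theorem 5.1 bounds the total regret, including the cost of this conversion, by $\tilde O(\sqrt T)$ for every $B$ and $H$.

We ask how small the cost of the conversion can be made by any choice of indices. The answer has three regimes, shown in Table 1. In particular, their Theorem 5.1 does not hold as stated: for $B=1$, the regret of every index learner can be $\Omega(HT)$.

**Table 1.** Worst-case fraction of the optimal reward earned by the best index policy, as $H\to\infty$.

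| Budget | Fraction $\alpha^*$ |
|---|---|
| $B$ fixed | $\Theta(H^{-1/(B+1)})$ |
| $B/\ln H\to c\in(0,\infty)$ | tends to the root in $(0,1)$ of $\alpha-1-\ln\alpha=1/c$ |
| $B/\ln H\to\infty$ | $1-(1+o(1))\sqrt{2\ln H/B}$ |

In our hard instance, each arm repeatedly receives two random service times and must commit to one. A policy that sees all arms can balance the load. An index policy cannot, because ranking the arms reveals too little about their options.

Our algorithm keeps the OMD step of UCMD-ARMAB and replaces its reward estimator and its index.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $b=B+1$. The function $\phi(u)=u-1-\ln u$ decreases from $\infty$ to $0$ on $(0,1]$.

## 2 Related Work

**RMAB.** For a fixed horizon, policies derived from the linear programming (LP) relaxation lose $o(1)$ per arm (Hu and Frazier, 2017), and indeed $O(N^{-1/2})$ (Brown and Smith, 2020). Gast et al. (2021) characterize when convergence is faster.

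The closest negative results concern particular policies. Ghosh et al. (2023) show that Whittle's index can lose an unbounded factor. Yan et al. (2024) give a two-epoch instance on which policies that stay close to the LP solution lose $\Omega(N^{-1/2})$ per arm. Limits on whole classes of index policies are known in other models, with hidden states (Ortner et al., 2012) or non-additive rewards (Raman et al., 2024). We know of no earlier matching bounds in $H$ and $B$.

**Packing and load balancing.** The exponent $1/(B+1)$ is familiar from rounding packing programs (Raghavan and Thompson, 1987; Srinivasan, 1999) and from stochastic packing (Dean et al., 2005). Our index policies follow that approach. Large gaps for Whittle's relaxation are also known (Guha et al., 2010). An LP gap does not imply our result, since we compare with the true optimum. With deterministic arms, for example, an optimal schedule is itself an index policy.

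Our instance uses two-choice allocation with bounded bins (Azar et al., 1999; Dietzfelbinger and Weidling, 2007). Alon et al. (2010) showed, in a model with limited memory, that missing information can remove the benefit of choice.

**Adversarial MDP.** OMD over confidence sets of occupancy measures comes from Rosenberg and Mansour (2019) and Jin et al. (2020). The minimax regret for a single MDP was recently settled up to logarithmic factors (Li and Tsuchiya, 2026; Zhang, 2026). These works have no constraint coupling several processes.

## 3 Model and Problem Formulation

### 3.1 Adversarial RMAB and Index Policies

We use the model of Xiong and Li (2024). Arm $n\in[N]$ has $S$ states, a fixed initial state, actions $\{0,1\}$ and a kernel $P_n$. In episode $t$ its reward is $r_n^t(s,a)\in[0,1]$, with $r^t_n(s,0)=0$. A policy observes all states and activates at most $B$ arms per epoch. Its expected reward in episode $t$ is $R_t(\pi)$.

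An **index policy** gives each arm a real index at each epoch. It activates the $B$ arms with the largest positive indices, or all arms with positive indices if there are fewer. Ties are broken by label. The index of arm $n$ may be any function of:

- the label $n$, the epoch, and the arm's own history, including its current state;
- the sets of arms activated at earlier epochs;
- a random seed shared by all arms.

These functions may be designed with full knowledge of the instance. The class contains Whittle's policy and the RMI policy of UCMD-ARMAB.

For a fixed reward function, define
$$\alpha^*=\alpha^*(H,B)=\inf_{\text{instances}}\ \frac{\sup_{\pi\text{ index}}R(\pi)}{\max_\pi R(\pi)} .$$
The infimum is over all instances with horizon $H$, budget $B$ and a positive optimum.

### 3.2 Online Setting and Learning Regret

The adversary fixes $r^1,\dots,r^T$ in advance. The learner does not know the kernels. It chooses a policy $\pi^t$ before episode $t$, and then observes all states and the rewards of activated arms. We call it an **index learner** if every $\pi^t$ is an index policy. Its $\alpha$-regret is
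$$\Delta_\alpha(T)=\alpha\max_\pi\sum_{t=1}^TR_t(\pi)-\sum_{t=1}^TR_t(\pi^t).$$
The regret studied by Xiong and Li is $\Delta_1(T)$.

## 4 RL Algorithm

Vectors are indexed by $i=(n,s,a,h)$, omitting non-initial states at $h=1$. Their dimension is at most $d=2NSH$.

### 4.1 Confidence Sets

Let $C^t_n(s,a)$ count the visits before episode $t$. Let $\hat P^t_n$ be the empirical kernel, taken to be uniform at unvisited pairs. Put $\iota=\ln(4NS^2HT^2)$. A kernel is *plausible* if each entry differs from $\hat P_n^t$ by at most
$$\delta^t_n(s,a)=\sqrt{\iota/\max\{1,C_n^t(s,a)\}}.$$
Set $w^t_i=\min\{2,\,2S\delta_n^t(s,a)\}$.

### 4.2 OMD on the Relaxed Problem

Let $\mathcal Q^t$ contain the occupancy measures $\mu$ that are generated by single-arm Markov policies and plausible, possibly epoch-dependent kernels, and that satisfy $\sum_{n,s}\mu_{(n,s,1,h)}\le B$ for all $h$. This set is a linear image of the polytope of state-action-state measures used by UCMD-ARMAB. It contains a strictly positive point.

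Let $D$ be the unnormalized KL divergence and $\eta=1/(4\sqrt T)$. Starting from $\mu^0=\mathbf 1$ and $\hat r^0=0$, solve the convex program
$$\mu^t=\arg\min_{\mu\in\mathcal Q^t}D\big(\mu\,\|\,\mu^{t-1}e^{\eta\hat r^{t-1}}\big).$$

### 4.3 Reward Estimator

Put $\varepsilon_t=\langle\mu^t,w^t\rangle$ and $\gamma_t=\varepsilon_t+2\eta$. Let $\chi_i^t$ indicate a visit to $i$ in episode $t$, and set
$$\hat r^t_i=\frac{r^t_i\chi^t_i+2\gamma_t}{\mu^t_i+\gamma_t}.$$
This combines the bonus of Exp3.P (Auer et al., 2002) with implicit exploration (Kocák et al., 2014). It does not require the visit probabilities of the executed policy.

### 4.4 Index Policy

Suppose each arm has its own, possibly randomized, single-arm policy. Its *free run* is its trajectory when all its requests for activation are granted. Free runs of different arms are independent.

In the real system, an arm follows its free run until a request is denied, and never requests again after that. Arms that are not requesting have index $0$. Requests receive their index from one of two rules.

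- **Age rule.** Admit each arm independently with probability $p=H^{-1/b}/(4e)$. The $j$-th request of an admitted arm has index $j$. Other arms have index $0$.
- **Rank rule.** Draw independent uniform variables $U_n\in(0,1)$. Every request of arm $n$ has index $1-U_n$. This resembles the ID policy of Hong et al. (2024).

Let $u_0$ solve $B\phi(u_0)=\ln H$, and define
$$\alpha_0=\max\Big\{\tfrac1{22}H^{-1/b},\ \ u_0\big(1-\sqrt{2/B}\big)\Big\}.$$
Use the age rule if the first term attains the maximum, and the rank rule otherwise.

**Lemma 1.** *Suppose that, at every epoch, the free runs make at most $B$ requests in expectation. Then each arm, conditionally on its free run, follows that run to the end with probability at least $\alpha_0$.*

**Algorithm 1.** In each episode $t$:

1. Compute $\mu^t$ and the single-arm policies $\xi^t_n(a\mid s,h)\propto\mu^t_{(n,s,a,h)}$.
2. Independently for each arm, use $\xi_n^t$ with probability $1/(1+\varepsilon_t)$, and the always-passive policy otherwise.
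3. Execute the index policy above and form $\hat r^t$.

## 5 Analysis

### 5.1 Main Results

**Theorem 1.** *There is a universal constant $C$ such that, for all $H,B\ge1$,*
$$\tfrac1{22}H^{-1/(B+1)}\le\alpha_0\le\alpha^*\le CH^{-1/(B+1)}.$$
*Moreover, as $H\to\infty$, both $(B+1)\phi(\alpha^*)$ and $(B+1)\phi(\alpha_0)$ equal $(1+o(1))\ln H$, uniformly in $B\ge1$.*

**Theorem 2.**

1. *For every $\alpha>\alpha^*$, there is an instance on which every index learner has $\Delta_\alpha(T)=\Omega(T)$. This holds even if the kernels are known and the rewards are known and identical in all episodes.*
2. *For $B=1$ and all large $H$, there is such an instance with $O(\sqrt H)$ arms and $O(H^2)$ states on which $\Delta_1(T)\ge cHT$, where $c>0$ is universal.*
3. *On every instance, Algorithm 1 satisfies $\mathbb E\Delta_{\alpha_0}(T)\le\mathrm{poly}(N,S,H)\sqrt{T\ln(2T)}$.*

The impossibility results use no complexity assumption. Their state spaces grow with $H$, and we do not determine the ratio for a fixed number of states. The polynomial in part 3 is not optimized.

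### 5.2 Proof Sketch

Complete proofs are in the appendices.

**The hard instance.** The parameters are $K$, $N$ and $m$. An arm is either *dead*, which is absorbing and earns nothing, or *live* in a state $(h,x,y)$. Here $h$ is the current epoch, and $x,y\in[K]$ are the arm's *slot* and its alternative. All arms start in $(1,1,1)$.

The episode contains $2m$ rounds, after which all arms die. Every arm is therefore unichain. Each round has three phases.

1. **Draw (one epoch).** Every live arm receives a fresh uniform pair $(x,y)\in[K]^2$, whatever its action.
2. **Commit.** There are two versions.
   - *Sequential ($N$ epochs).* At the $n$-th epoch, activating arm $n$ swaps its $x$ and $y$. Activating any other live arm kills that arm.
   - *Simultaneous (one epoch).* Every activated live arm swaps its $x$ and $y$.
3. **Service ($K$ epochs).** At the $j$-th epoch, a live arm with slot $j$ dies unless it is activated. Other arms are unaffected.

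An arm earns $1$ when it is served in its slot during one of the last $m$ rounds. All other rewards are zero.

Let $X_\ell$ be the number of arms served in round $\ell$. This sequence is non-increasing, so the total reward lies between $mX_{2m}$ and $mX_m$. For any feasible policy $\pi^c$,
$$\alpha^*\le\frac{\sup_{\pi\text{ index}}\mathbb E^\pi X_m}{\mathbb E^{\pi^c}X_{2m}}.\tag{1}$$

**Small budgets.** In the sequential instance, a coordinating policy loses very few arms.

**Lemma 2.** *Let $\beta$ solve $B\phi(\beta)=3$, and let $N\le\beta BK$. Some policy loses at most $4B(2B/K)^B$ arms per round in expectation.*

Under an index policy, slots overflow about as often as if the arms had no choice.

**Lemma 3.** *Suppose a round starts with $k$ live arms, where $16b^3\le k\le bK$. Under any index policy, and conditionally on the past, some arm dies in this round with probability at least*
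$$\Big(2+1000\,b^3e^{b\phi(k/(bK))}/K\Big)^{-1}.$$

Repeating the round gives the following bound.

**Lemma 4.** *There is a universal constant $C_0$ such that, whenever $H\ge C_0b^7$,*
$$\alpha^*\le8e^4\,(C_0b^7/H)^{1/b}\qquad\text{and}\qquad\sqrt{b\phi(\alpha^*)}\ge\sqrt{\ln\big(H/(C_0b^7)\big)}-5 .$$

**Large budgets.** When $B$ is large, there is no time to give each arm its own commit epoch. A single commit epoch then suffices for coordination.

**Lemma 5.** *For each $\epsilon\in(0,1)$ there are $K$ and $H_0$ with the following property. Let $H\ge H_0$ and $B\ge\ln^2H$. On the simultaneous instance with $N=KB$ and $m=\lfloor H/(2K+4)\rfloor$, every index policy earns at most a fraction*
$$1-(1-\epsilon)^3\sqrt{2\ln H/B}$$
*of the optimum.*

**Remark.** The instance in Lemma 5 is a system of $K$ identical arms with budget one, scaled by $\rho=B$. It therefore limits the convergence rate in the asymptotic regime of Xiong and Li's Theorem 4.4. The proof also allows indices to depend on the history of all arms up to the previous epoch. Recomputing the indices from joint states that are one epoch old does not avoid the loss.

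## Appendix A Proofs in Section 4

We use the following elementary bounds, for $u\in(0,1]$ and $y\in[0,1/2]$:
$$u\le e^{-\phi(u)}\le eu,\qquad\phi(u)\ge(1-u)^2/2,\qquad\phi(1-y)\le y^2.\tag{2}$$
The identity $\phi(uv)=\phi(u)+\phi(v)+(1-u)(1-v)$ and the middle bound in (2) give, for $u,v\in(0,1]$,
$$\phi(u)+\phi(v)\le\phi(uv)\le\Big(\sqrt{\phi(u)}+\sqrt{\phi(v)}\Big)^2.\tag{3}$$
If $Y$ is a sum of independent Bernoulli variables with $\mathbb EY\le uk$ and $u\le1$, Chernoff's bound reads
$$\Pr(Y\ge k)\le e^{-k\phi(u)}.\tag{4}$$

### A.1 Proof of Lemma 1

Condition on the free run of arm $n$. Every real request of another arm is also a request in that arm's free run.

*Age rule.* Suppose arm $n$ is admitted. A given request is denied only if at least $B$ other admitted arms request at the same epoch. By (2) and (4), this has probability at most $(ep)^B$. So some request numbered at most $4pH$ is denied with probability at most
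$$4pH(ep)^B=(4/e)\,4^{-b}\le1/4.$$

If any later request is denied, then $B$ other admitted arms each make more than $4pH$ requests. The expected total number of requests in their free runs is at most $pBH$. By Markov's inequality, this event has probability at most $1/4$.

Including admission, arm $n$ completes its run with probability at least $p/2\ge H^{-1/b}/22$.

*Rank rule.* Given $U_n=u$, the number of higher-ranked free runs requesting at any one epoch has mean at most $uB$. By (4), arm $n$ completes its run with probability at least $1-He^{-B\phi(u)}$. For $u=u_0x$ with $x\le1$, inequality (3) shows that this is at least $1-e^{-B\phi(x)}$. Integrating and using (2), the probability is at least
$$u_0\int_0^1\big(1-e^{-B(1-x)^2/2}\big)\,dx\ \ge\ u_0\big(1-\sqrt{2/B}\big).\qquad\blacksquare$$

## Appendix B Proofs in Section 5

### B.1 Proof of Lemma 2

After the draw, assign as many live arms as possible to one of their two slots, with at most $B$ arms per slot. Implement this assignment in the commit phase, and serve the assigned arms.

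For $J\subseteq[K]$, let $Y_J$ count the live arms with both options in $J$. By the defect form of Hall's theorem, the number of unassigned arms is $\max_J(Y_J-B|J|)$.

Let $|J|=s\ge1$, $x=s/K$ and $z=\phi(\beta x)$. Then $\mathbb EY_J\le\beta xBs$, and (3) gives $z\ge3/B+\phi(x)$. Using (4) and $(1-e^{-z})^{-1}\le1+1/z\le2B$,
$$\mathbb E(Y_J-Bs)^+\le\sum_{j\ge1}e^{-(Bs+j)z}\le2B\,e^{-3s-(Bs+1)\phi(x)}.$$

There are at most $(e/x)^s\le e^{s(2+\phi(x))}$ sets of size $s$, and $(B-1)s+1\ge B$. Hence the expected loss is at most
$$2B\sum_{s\ge1}e^{-s}(es/K)^B\le4B(2B/K)^B.$$
The last step uses $s^Be^{-s/2}\le(2B/e)^B$ and $\sum_{s\ge1}e^{-s/2}<2$. $\blacksquare$

### B.2 Proof of Lemma 3

Condition on the seed and on everything that precedes the new pairs.

**Removing out-of-turn indices.** Consider a modified commit phase in which each live arm has index $0$ except at its own epoch. Removing an unselected arm from a ranking does not change the selected set. So the real and modified phases agree unless the real phase activates a live arm out of turn, which kills that arm.

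Consequently, if the modified phase puts more than $B$ arms in one slot, some arm dies in the real round. We work with the modified phase from now on.

**Conditional independence.** For a live arm $n$, let $a_n$ be its action at its own epoch. Its only competitors at that epoch are dead arms, whose indices are determined by the earlier activated sets. By induction, each activated set is determined by the bits $a_n$ revealed so far. Thus $a_n$ is a function of the pair of arm $n$ and the earlier bits.

Given the vector $a$, the pairs are therefore independent. The pair of arm $n$ is uniform on a subset of $[K]^2$ of density $q_n=\Pr(a_n\mid a_{<n})$. Its final slot is a fixed coordinate of this pair, so it takes each value with probability at most $1/(Kq_n)$.

Put $\sigma=1/(4b)$, and call arm $n$ *good* if $q_n\ge\sigma$. Given the earlier bits, at most one value of $a_n$ has probability below $\sigma$. So each arm fails to be good with probability at most $\sigma$. By Markov's inequality, with probability at least $1/2$ there are at least $(1-2\sigma)k$ good arms. Fix such a vector $a$.

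**One slot.** Let $L_j$ count the good arms with final slot $j$. Put
$$\delta=\frac1{\sigma K},\qquad\lambda=(1-3\sigma)\frac kK,\qquad v=\frac k{bK}.$$
We have $\sum_j\mathbb EL_j\ge(1-2\sigma)k$ and $\mathbb EL_j\le k\delta$. Hence at least $\sigma/\delta=\sigma^2K$ slots satisfy $\mathbb EL_j\ge\lambda$.

For such a slot, decrease the success probabilities to numbers $p_n\le\delta$ with sum $\lambda$. This can only decrease $\Pr(L_j\ge b)$. The assumptions on $k$ give $b\delta\le\sigma k/K$ and $\delta\le1/(4b)$. Therefore
$$\Pr(L_j\ge b)\ge\Big(\sum_{|J|=b}\prod_{n\in J}p_n\Big)\prod_n(1-p_n)\ge\frac{(\lambda-b\delta)^b}{b!}\,e^{-\lambda(1+\delta)}.$$
Now $\lambda-b\delta\ge(1-1/b)bv$ and $\lambda(1+\delta)\le bv+1$. Using $(1-1/b)^b\ge1/4$ and $b!\le e\sqrt b\,(b/e)^b$, we obtain
$$\Pr(L_j\ge b)\ge\frac{e^{-b\phi(v)}}{4e^2\sqrt b}.$$

**All slots.** When balls are placed independently, with arbitrary individual distributions, the bin loads are negatively associated (Dubhashi and Ranjan, 1998). In particular,
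$$\Pr(L_j\le B\text{ for all }j)\le\prod_j\Pr(L_j\le B)\le e^{-z},\qquad z=\frac{Ke^{-b\phi(v)}}{64e^2b^{5/2}}.$$
A death thus has probability at least $(1-e^{-z})/2\ge(2+2/z)^{-1}$. The claim follows because $128e^2<1000$. $\blacksquare$

### B.3 Proof of Lemma 4

Let $\Lambda\ge16$ be a universal constant. We choose $\Lambda$ below, and then $C_0$. Put $W=H/(C_0b^7)\ge1$, and let $u$ solve $e^{b\phi(u)}=W$. Use the sequential instance with
$$K=\lceil\Lambda b^2/u\rceil,\qquad N=\lfloor\beta BK\rfloor,\qquad m=\lceil6(N+M\kappa)\rceil,$$
where $\kappa=ubK\ge16b^3$ and $M=1000e^2b^3W/K$. Then
$$m=O(bK+b^4uW).\tag{5}$$
Implied constants in this proof do not depend on $\Lambda$ or $C_0$.

**Index policies.** For $\kappa\le k\le N$, inequalities (2) and (3) and $b\ge2$ give
$$e^{b\phi(k/(bK))}\le We^{-2\phi(\kappa/k)}\le W(e\kappa/k)^2.$$
By Lemma 3, a round that starts with $k$ live arms contains a death with conditional probability at least $1/g_k$, where $g_k=2+M(\kappa/k)^2$.

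Using extra randomness, mark each such round with conditional probability exactly $1/g_k$, so that every marked round contains a death. Let $G_k$ be the waiting time for a mark at level $k$. If no mark occurs at that level, complete the wait with fresh trials. The $G_k$ are independent geometric variables with means $g_k$ and variances at most $g_k^2$. At most $G_k$ rounds start at level $k$.

For an integer $j\ge\kappa$, the event $X_m>j$ implies $\sum_{k=j+1}^NG_k\ge m$. This sum has mean at most $2N+M\kappa\le m/2$. Chebyshev's inequality gives
$$\Pr(X_m>j)\le4m^{-2}\sum_{k=j+1}^Ng_k^2.$$
Summing over $j$,
$$\mathbb E(X_m-\lceil\kappa\rceil)^+\le\frac4{m^2}\sum_{k=\lceil\kappa\rceil+1}^N\Big(8k+\frac{2M^2\kappa^4}{k^3}\Big)\le\frac{4(8N^2+M^2\kappa^2)}{m^2}\le1.$$
Hence $\mathbb EX_m\le\kappa+2\le ubK/(1-1/b)$.

**The coordinating policy.** We have $uW\le u^{-B}$ by (2), and $2B/(uK)\le1/8$. By Lemma 2 and (5), the expected loss over all $2m$ rounds is at most
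$$8mB(2B/K)^B=O\big(b^3\,8^{-(B-1)}+b^5\,8^{-B}\big)=O(1).$$
Also $\beta\ge e^{-4}$ by (2), so $\beta BK\ge e^{-4}\Lambda b^2$. For a sufficiently large $\Lambda$,
$$\mathbb EX_{2m}\ge(1-1/b)\,\beta BK=(1-1/b)^2\beta bK.$$

**The horizon.** Since $K\le2\Lambda b^2/u$ and $u^{-2}\le e^2W$, the number of epochs used is
$$2m(1+N+K)=O(b^2K^2+b^5uKW)=O(\Lambda^2b^7W).$$
For a sufficiently large $C_0$, this is at most $C_0b^7W=H$.

**Conclusion.** By (1), $\zeta\alpha^*\le u$, where $\zeta=\beta(1-1/b)^3\ge e^{-4}/8$. Since $u\le W^{-1/b}$, the first claim follows.

By (2) and (3), $\sqrt{b\phi(\zeta)}\le\sqrt6+3/\sqrt b<5$. Therefore
$$\sqrt{\ln W}\le\sqrt{b\phi(\zeta\alpha^*)}\le5+\sqrt{b\phi(\alpha^*)}.\qquad\blacksquare$$

### B.4 Proof of Lemma 5

Choose $\theta\in(0,1/4)$ with $(1-\epsilon)(1+3\theta)^2\le(1-2\theta)^2$. Choose $K$ with $K^{\theta^2/2}\ge32$, which implies $K^{-1/2}\le\theta$. Put $z=(1-\epsilon)\sqrt{2\ln H}$.

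All limits below are as $H\to\infty$, uniformly in $B\ge\ln^2H$. Note that $z\to\infty$ and $z/\sqrt B\to0$.

**The coordinating policy.** Suppose all $KB$ arms are live. By Hoeffding's inequality, with probability at least $1-2K^2e^{-B/(2K^7)}$, the number of arms drawing each pair is within $B/(2K^3)$ of $B/K$.

On this event, the total excess of the overfull slots is at most $B/(2K)$, and it equals the total deficit of the other slots. Every pair is held by at least $B/(2K)$ arms. So at most $B$ swaps make every load exactly $B$.

A union bound over rounds, with $H\le e^{\sqrt B}$, gives
$$\mathbb EX_{2m}\ge N\big(1-o(B^{-1/2})\big).\tag{6}$$

**What a ranking reveals.** Consider an index policy and a round that starts with at least $k^*=K(B-z\sqrt B)$ live arms. Condition on the seed and on everything that precedes the new pairs.

Record the set activated at the commit epoch. If it has $B$ members, also record its lowest-ranked member and, if that arm is live, its pair. This record takes at most $2^N(NK^2+1)\le16^N$ values.

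Each value of the record imposes a separate condition on each arm: its index lies on a specified side of a known threshold. Given the record, the pairs of live arms are therefore independent and uniform on sets $\Omega_n\subseteq[K]^2$. The record has probability $\prod_n(|\Omega_n|/K^2)$.

Call a live arm *bad* if $|\Omega_n|<K^{3/2}$, and *good* otherwise. A record with more than $\theta^2N$ bad arms has probability at most $K^{-\theta^2N/2}\le32^{-N}$. So, with probability at least $1/2$, at most $\theta^2N$ arms are bad.

Fix such a record. The final slot of each live arm is a fixed coordinate of its pair. A good arm thus takes any given slot with probability at most $K^{-1/2}\le\theta$.

**An overflowing slot.** Let $L_j$ count all live arms with final slot $j$. We claim that some slot satisfies
$$\mathbb E(L_j-B)^+\ge\sqrt B\,H^{-1+\epsilon/2}.\tag{7}$$
This is immediate if some $\mathbb EL_j\ge B+\sqrt B$.

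Otherwise the numbers $B+\sqrt B-\mathbb EL_j$ are positive and sum to at most $K(z+1)\sqrt B$. Bad arms contribute more than $\theta B$ to $\mathbb EL_j$ for at most $\theta K$ slots. For large $H$, one of the remaining slots satisfies
$$B+\sqrt B-\mathbb EL_j\le\frac{(z+1)\sqrt B}{1-\theta}\le(1+2\theta)z\sqrt B.$$
The good arms contribute some $\lambda\ge(1-2\theta)B$ to its mean.

Let $\mathsf P$ be the product law of the indicators that sum to $L_j$. Obtain $\mathsf Q$ by multiplying the success probabilities of good arms by $1+\tau$, where $\tau=(1+3\theta)z\sqrt B/\lambda\le1$. Under $\mathsf Q$, the mean of $L_j$ is at least $B+\sqrt B+\theta z\sqrt B$, and its variance is at most $2B$. By Chebyshev's inequality, the event $F=\{L_j\ge B+\sqrt B\}$ has $\mathsf Q(F)=1-o(1)$.

The second derivative of the binary divergence $\mathrm{kl}(x\|p)$ in $x$ is $1/(x(1-x))$. For $p\le\theta$, Taylor's theorem gives $\mathrm{kl}((1+\tau)p\,\|\,p)\le\tau^2p/(2(1-2\theta))$. Hence
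$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le\frac{\tau^2\lambda}{2(1-2\theta)}\le\frac{(1+3\theta)^2z^2}{2(1-2\theta)^2}\le(1-\epsilon)\ln H.$$
By data processing, $\mathsf Q(F)\ln(1/\mathsf P(F))\le\mathrm{KL}(\mathsf Q\|\mathsf P)+\ln2$. So $\mathsf P(F)\ge H^{-1+\epsilon/2}$ for large $H$, which proves (7).

**Accumulating the losses.** At least $(L_j-B)^+$ arms die in the round. If $\Pr(X_m\ge k^*)\ge\epsilon$, then each of the first $m$ rounds starts with at least $k^*$ live arms with probability at least $\epsilon$. For large $H$,
$$\mathbb E(N-X_m)\ge\tfrac12\epsilon m\sqrt B\,H^{-1+\epsilon/2}\ge Kz\sqrt B.$$
Otherwise,
$$\mathbb E(N-X_m)\ge(1-\epsilon)(N-k^*)=(1-\epsilon)Kz\sqrt B.$$
In both cases, $\mathbb EX_m/N\le1-(1-\epsilon)^2\sqrt{2\ln H/B}$. Dividing by (6) proves the lemma. $\blacksquare$

### B.5 Proof of Theorem 1

Take the single-arm occupancy measures of an optimal policy. They satisfy the flow equations, so they are also generated by single-arm Markov policies. They satisfy the budget in expectation. Lemma 1 then gives $\alpha^*\ge\alpha_0$.

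The quantity $(C_0b^7)^{1/b}$ is bounded by a universal constant. So $\alpha^*=O(H^{-1/b})$ follows from Lemma 4 when $H\ge C_0b^7$, and from $\alpha^*\le1$ otherwise.

Since $\phi(\alpha^*)\le\phi(\alpha_0)$, it remains to prove two estimates.

*The estimate $b\phi(\alpha_0)\le(1+o(1))\ln H$.* If $B\le\sqrt{\ln H}$, then (2) gives $b\phi(\alpha_0)\le\ln H+b\ln22$. If $B>\sqrt{\ln H}$, then (2) and (3) give $\sqrt{B\phi(\alpha_0)}\le\sqrt{\ln H}+\sqrt2$ for large $H$, and $b/B\to1$.

*The estimate $b\phi(\alpha^*)\ge(1-o(1))\ln H$.* If $B<\ln^2H$, this follows from Lemma 4. Otherwise Lemma 5 and (2) give $b\phi(\alpha^*)\ge(1-\epsilon)^6\ln H$ for every fixed $\epsilon$ and all large $H$. $\blacksquare$

### B.6 Proof of Theorem 2

**Parts 1 and 2.** Choose an instance whose ratio is below $\alpha$, and repeat its rewards in every episode. Each episode adds at least a fixed positive amount to $\Delta_\alpha$.

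For $B=1$, the instance in Appendix B.3 has $K,N,m=\Theta(\sqrt H)$, $\kappa=O(1)$ and $HK^2+1$ states. Its optimum is $\Omega(H)$, while every index policy earns at most $m(\kappa+2)=O(\sqrt H)$.

**Part 3.** By Hoeffding's inequality and a union bound over entries and counts, the true kernels are plausible in all episodes with probability at least $1-T^{-3}$. We always have $0\le\eta\hat r_i^t\le1$, because $\hat r^t_i\le1/\gamma_t+2$. Every sum over episodes below is at most $\mathrm{poly}(N,S,H)\,T^{3/2}$. The failure event therefore contributes only $\mathrm{poly}(N,S,H)$ in expectation, and we omit this term.

*The OMD inequality.* Let $\mu^*$ be the occupancy measure of the best fixed policy. It lies in $\mathcal Q^t$ whenever the true kernels are plausible. The generalized Pythagorean inequality and the bound $e^x\le1+x+x^2$ on $[0,1]$ give
$$D(\mu^*\|\mu^{t+1})\le D(\mu^*\|\mu^t)-\eta\langle\mu^*-\mu^t,\hat r^t\rangle+\eta^2\langle\mu^t,(\hat r^t)^2\rangle,$$
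where $\mu^{T+1}$ is the unprojected update. Since $D(\mu^*\|\mu^1)\le D(\mu^*\|\mathbf 1)\le d$,
$$\sum_t\langle\mu^*-\mu^t,\hat r^t\rangle\le\frac d\eta+\eta\sum_t\langle\mu^t,(\hat r^t)^2\rangle.\tag{8}$$

*One episode.* Condition on a history for which the true kernels are plausible in episode $t$, and write $\mathbb E_t$ for the conditional expectation. Let $q^t$ be the occupancy measure of the free runs of $\xi^t$ under the true kernels.

The kernels behind $\mu^t$ and $q^t$ differ by at most $w^t_i$ in $\ell_1$ in each row. With a subscript $h$ denoting restriction to one epoch,
$$\|\mu^t_{h+1}-q^t_{h+1}\|_1\le\|\mu^t_h-q^t_h\|_1+\min\{\langle\mu^t_h,w^t_h\rangle,\langle q^t_h,w^t_h\rangle\}.$$
The two measures agree at $h=1$. So, for every $h$,
$$\|\mu^t_h-q^t_h\|_1\le\min\{\varepsilon_t,\langle q^t,w^t\rangle\}.\tag{9}$$

After step 2 of Algorithm 1, the expected number of requests per epoch is at most $(B+\varepsilon_t)/(1+\varepsilon_t)\le B$. Put $\alpha_t=\alpha_0/(1+\varepsilon_t)$. Then
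$$\mathbb E_t\chi^t_i\ge\alpha_tq^t_i,\qquad r_i^t\,\mathbb E_t\chi^t_i\le q^t_i.\tag{10}$$
The first bound follows from Lemma 1. The second holds because passive rewards are zero and every real activation belongs to a free run.

By (9), $|q^t_i-\mu^t_i|\le\gamma_t$. Substituting (10) into the estimator gives
$$\mathbb E_t\hat r^t_i\ge\frac{\alpha_tr_i^t(\mu_i^t-\gamma_t)+2\gamma_t}{\mu^t_i+\gamma_t}\ge\alpha_tr^t_i,$$
$$\mathbb E_t\langle\mu^t,\hat r^t\rangle\le R_t(\pi^t)+2d\gamma_t,$$
$$\mathbb E_t\langle\mu^t,(\hat r^t)^2\rangle\le\sum_i\Big(\frac{2q_i^t}{\mu_i^t+\gamma_t}+8\Big)\le10d.$$
Insert these bounds into (8), and use $\alpha_t\ge\alpha_0-\varepsilon_t$ and $\langle\mu^*,r^t\rangle\le d$:
$$\mathbb E\Delta_{\alpha_0}(T)\le\frac d\eta+14\eta dT+3d\,\mathbb E\sum_t\varepsilon_t.\tag{11}$$

*The transition error.* By (9), (10), $w_i^t\le2$ and $\varepsilon_t\le2NH$,
$$\varepsilon_t\le(1+2H)\langle q^t,w^t\rangle\le\frac{(1+2H)(1+2NH)}{\alpha_0}\,\mathbb E_t\langle\chi^t,w^t\rangle.$$

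In the $j$-th episode that visits a triple $(n,s,a)$, its count is at least $j-1$ and it is visited at most $H$ times. There are $2NS$ triples, so
$$\sum_t\langle\chi^t,w^t\rangle\le12NS^2H\sqrt{\iota T}.$$
Finally, $1/\alpha_0\le22\sqrt H$ and $\eta=1/(4\sqrt T)$. Substituting these bounds into (11) proves part 3. $\blacksquare$
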